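# Counting the local minimizers of a quadratic optimization problem over a joint numerical range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Sheu and Xia proposed to minimize a quadratic function $F$ of two $n$-variate quadratic functions $f$ and $g$. We ask how many local minimizers the quartic $F(f(x),g(x))$ can have. When $F$ is strictly convex, as in the least squares model $f^2+g^2$ for intersecting two quadrics, we prove that $(f,g)$ takes at most two values on the set of local non-global minimizers. This holds in every dimension and with no assumption on $f$ and $g$. We then find, for every $F$ and every $n$, the exact maximal number of strict local minimizers. For $f^2+g^2$ it is $2$ on the line, $5$ in the plane and $3$ in all higher dimensions. For $fg$ it is $n+1$, except in the plane, where it is $4$. No dimension-free bound holds for three quadratics. The proofs use a secular function on the circle and a property of rational functions whose critical points are all real.

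## 1 Introduction

We study the local minimizers of

$$
({\rm P})\qquad \inf_{x\in\mathbb R^n}\ \varphi(x)=F(G(x)),\qquad G(x)=(f(x),g(x))^T,
$$

where $f(x)=x^TPx+2p^Tx+p_0$, $g(x)=x^TQx+2q^Tx+q_0$ and $F(z)=z^T\Theta z+\eta^Tz$, with $P,Q,\Theta$ symmetric. Adding $m$ constraints $f(x)a+g(x)b\le c$ gives the model (Po4) of Nguyen, Sheu and Xia [1], which we treat in Section 5.

Problem (P) minimizes $F$ over the joint numerical range $\mathbf C=G(\mathbb R^n)$. When $F$ and $\mathbf C$ are convex, the problem in $z$ is convex, and its optimal value is computed in [1] by an SDP. The problem in $x$ can still have local non-global minimizers, that is, local minimizers with $\varphi(x)>\inf\varphi$. These can trap local methods, such as the Newton iteration suggested in [1] for recovering $x$ from $z$. We therefore ask: *how many local minimizers can* (P) *have?* A general quartic can have exponentially many, as $\sum_i(x_i^2-1)^2$ shows.

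The closest known results are the following.

- (i) The trust region subproblem has at most one local non-global minimizer (Martínez [2]).
- (ii) The same is true of the nonsingular double well potential problem (DWP), which is (P) with $\varphi=f^2+g$ and $P\succ0$ (Xia, Sheu, Fang and Xing [3]). It is also true of the $p$-regularized subproblem [4].
- (iii) Local non-global minimizers under one general quadratic constraint were studied by Taati and Salahi [5], and by Wang, Song and Xia [6], who found that two can occur. See [7] for an account of later work by Ai, Zhang and Yuan without joint definiteness. The equality-constrained problem is the limit of $\kappa f^2+g$ as $\kappa\to\infty$, and we claim nothing new about it.
- (iv) Arbitrarily many local non-global minimizers can occur if the square in (DWP) is replaced by a general convex function [8]. Infinitely many can occur for homogeneous problems with two constraints [9].

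In (i)–(iii) there is one scalar multiplier. We know of no corresponding result for

$$
({\rm QSIC})\qquad \inf_{x\in\mathbb R^n}\ f(x)^2+g(x)^2,
$$

the model used in [1] to decide whether two quadrics intersect. Here the multiplier is the residual vector $G(x)$, which moves in the plane.

Our main result, Theorem 1, says that the local non-global minimizers of (QSIC), strict or not, have at most two residual vectors. Theorems 2 and 3 give the exact maximum, over all $f$ and $g$, of the number of strict local minimizers of (P). An invertible affine change of $z$ brings a nonconstant $F$, up to an additive constant, to one of the forms below.

| Condition on $F$ | Normal form | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|---|
| $\Theta\succ0$ | $z_1^2+z_2^2$ | 2 | 5 | 3 |
| $\Theta\succeq0$ of rank one, $\eta\notin\operatorname{range}\Theta$ | $z_1^2+z_2$ | 2 | 3 | 3 |
| $\Theta\succeq0$ of rank one, $\eta\in\operatorname{range}\Theta$ | $z_1^2$ | 2 | 1 | 1 |
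| $\Theta$ indefinite | $z_1z_2$ | 2 | 4 | $n+1$ |
| $\Theta\preceq0$ | concave | 1 | 1 | 1 |

Thus the count is bounded independently of $n$ exactly when $\Theta$ is semidefinite.

We borrow the idea of a secular function from [2, 3], but we do not use its convexity as they do. Instead, we restrict three supposed local non-global minimizers and one better point to a three-dimensional space. There they force *every* critical point of a certain rational function to be real. Such functions were studied by Eremenko and Gabrielov [10], and their most basic property (Lemma 2) gives a contradiction.

## 2 Preliminary: A secular function on the circle

A *well* of a continuous function $\varphi$ is a closed ball $B$ with $\min_B\varphi<\min_{\partial B}\varphi$. Its *level* is $\min_B\varphi$. We use the following facts freely.

- A strict local minimizer is the center of arbitrarily small wells.
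- The level of a well is attained at an interior point, which is a local minimizer. The well restricts to a well on any affine subspace of positive dimension through that point.
- A well persists under small perturbations of the coefficients, and its level varies continuously.
- A polynomial of degree at most four on a line has at most two disjoint wells. This gives all the upper bounds for $n=1$, except in the concave case.

For $\lambda\in\mathbb R^2$, put

$$
L(\lambda)=\lambda_1\begin{pmatrix}P&p\\p^T&p_0\end{pmatrix}+\lambda_2\begin{pmatrix}Q&q\\q^T&q_0\end{pmatrix}
=\begin{pmatrix}A(\lambda)&u(\lambda)\\u(\lambda)^T&*\end{pmatrix},
$$

and let $D=\det A$ and $E=\det L$. These are binary forms of degrees $n$ and $n+1$. Let $V(x)$ be the $n\times2$ matrix $(Px+p,\ Qx+q)$. Then $G$ has Jacobian $2V^T$, and $V(x)\lambda=A(\lambda)x+u(\lambda)$.

On the unit circle we write $\lambda=(\cos\theta,\sin\theta)^T$, $\nu=(-\sin\theta,\cos\theta)^T$ and $\sigma=\cos\theta\sin\theta$, and we regard $A,u,L,D,E$ as functions of $\theta$. Where $D\ne0$, define

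$$
x(\theta)=-A^{-1}u,\qquad h(\theta)=\lambda^TG(x(\theta))=E/D,\qquad v(\theta)=V(x(\theta))\nu .
$$

We call $h$ the *secular function*. It satisfies $h(\theta+\pi)=-h(\theta)$. At $x(\theta)$ we have $V\lambda=0$, so $V=v\nu^T$. Differentiating $Ax+u=0$ gives $Ax'=-v$, and hence

$$
h'=\nu^TG(x(\theta)),\qquad h+h''=-2v^TA^{-1}v. \tag{1}
$$

Let $\operatorname{ind}$ denote the number of negative eigenvalues. The *index* of $\theta$ is $\operatorname{ind}A(\theta)$. Since $h$ is a Schur complement,

$$
\operatorname{ind}L=\operatorname{ind}A\ \text{ if } h>0,\qquad \operatorname{ind}L=\operatorname{ind}A+1\ \text{ if } h<0. \tag{2}
$$

Call the pair $(f,g)$ *regular* if the following conditions hold.

- (R1) The binary form $\lambda_1\lambda_2D(\lambda)E(\lambda)$ is nonzero and has only simple roots on the complex projective line.
- (R2) The critical points of $h$ on $\{D\neq0\}$, and of $\chi=\log(h^2/|\sigma|)$ on $\{\sigma DE\ne0\}$, are nondegenerate.

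**Lemma 1.** *Regular pairs are dense. For a regular pair with $n\ge2$, the following hold.*

*(a) If $A(\theta)x+u(\theta)=0$, then $D(\theta)\ne0$ and $x=x(\theta)$.*

*(b) Across a zero of $D$, the index changes by one and $h$ has a simple pole. It tends to $-\infty$ on the side of smaller index and to $+\infty$ on the other side. Across a zero of $E$, $\operatorname{ind}L$ changes by one.*

*(c) If $A(\theta)\succ0$ for some $\theta$, the zeros of $D$ cut the circle into $2n$ arcs $I_0,\dots,I_{2n-1}$. In cyclic order their indices are $0,1,\dots,n,n-1,\dots,1$.*

*Proof.* Condition (R1) defines a nonempty Zariski open set. Changing $(p_0,q_0)$ adds a combination of $\cos\theta$ and $\sin\theta$ to $h$. The derivative of $h$ depends submersively on $(p_0,q_0)$. So does that of $h/\sqrt{|\sigma|}$, because $\cos\theta/\sqrt{|\sigma|}$ has no critical point. By Sard's theorem, (R2) holds for almost all $(p_0,q_0)$.

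(a) If $Ak=0$ with $k\ne0$, then $u^Tk=0$ and $(k,0)\in\ker L$. Thus $D=E=0$, contrary to (R1).

(b) At a simple zero of the determinant, the kernel is one-dimensional and the determinant changes sign. So the number of negative eigenvalues changes by one. Near a zero of $D$, $\operatorname{ind}L$ is constant, and (2) gives the sign of $h$.

(c) In half a turn the index passes from $0$ to $n$, in at most $n$ steps. $\square$

Put $R(e^{i\theta})=h(\theta)$. Then $R(w)$ has the form $\tilde E(w^2)/(w\tilde D(w^2))$, where $\deg\tilde E\le n+1$ and $\deg\tilde D\le n$. So $R$ is a rational function of degree at most $2n+2$, and it has at most $4n+2$ critical points on the Riemann sphere, counted with multiplicity. A simple pole is not a critical point. Since $h(\theta+\pi)=-h(\theta)$,

$$
h\text{ has at most }2n+1\text{ critical points at which }h>0. \tag{3}
$$

The next observation underlies the theory of nets in [10].

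**Lemma 2.** *Let $R$ be a nonconstant rational function that maps the unit circle into $\mathbb R\cup\{\infty\}$ and has all its critical points on that circle. Then $R$ is injective on every closed arc that contains no critical point.*

*Proof.* The upper half-plane $\mathbb H$ contains no critical value and is simply connected. Hence $R$ maps each component of $R^{-1}(\mathbb H)$ bijectively onto $\mathbb H$.

Enlarge the arc slightly. As $R$ is locally conformal along it, a thin connected collar on one of its two sides is mapped into $\mathbb H$. This collar lies in a single component. If two points of the arc had the same image, the nearby points of $\mathbb H$ would have two preimages in the collar, which is impossible. $\square$

## 3 Counting local minimizers when $F$ is convex

### 3.1 Counting wells

In this subsection $\varphi=f^2+g^2$ and $n\ge2$, unless stated otherwise.

**Lemma 3.** *Let $(f,g)$ be regular, and let $x$ be a local minimizer with $G(x)=\rho\lambda(\theta)$, $\rho>0$. Then $x=x(\theta)$, $h(\theta)=\rho$ and $h'(\theta)=0$. If $x$ is non-global, then $\theta$ has index one and $h''(\theta)>0$.*

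*Proof.* We have $0=\nabla\varphi(x)=4\rho V(x)\lambda$, so the first assertions follow from Lemma 1(a) and (1). Moreover,

$$
\tfrac14\nabla^2\varphi(x)=\rho A+2vv^T\succeq0,
$$

so the index is at most one. If it is zero, then $\|G(y)\|\ge\lambda^TG(y)\ge\rho$ for all $y$, and $x$ is global. Otherwise $D<0$, and (1) gives

$$
0\le\det(\rho A+2vv^T)=\rho^nD\Big(1-\frac{h+h''}{\rho}\Big)=-\rho^{n-1}Dh''.
$$

Thus $h''\ge 0$, and $h''>0$ by (R2). $\square$

For a regular pair, call a connected component of $\{\theta: D\ne0,\ \operatorname{ind}A=1,\ h>0\}$ a *hill*. By Lemma 3, distinct local non-global minimizers give distinct local minima of $h$ in hills.

By Lemma 1(b), an end of a hill is either a zero of $h$ or an end of the positive definite arc $I_0$. By Lemma 1(c), at least one end of each hill is a zero. Between two local minima in a hill, or between a local minimum and a zero end, there is a local maximum. Suppose that the hills contain $k$ local minima in all, and that $l$ hills have zeros at both ends. Then

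$$
\text{the hills contain at least }2k+l\text{ critical points of }h. \tag{4}
$$

**Proposition 1.** *For a regular pair with $n=2$ or $n=3$, $\varphi$ has at most two local non-global minimizers.*

*Proof.* Suppose $k\ge3$. For $n=2$ this contradicts (3) and (4), so let $n=3$.

The hills and their antipodes contain at least $12$ of the at most $14$ critical points of $R$. We claim that the others also lie on the circle. Indeed, $R(-w)=-R(w)$ and $R(1/\bar w)=\overline{R(w)}$. A critical point $w\ne0,\infty$ off the circle would therefore give four critical points $\pm w,\pm1/\bar w$. As $R$ is odd, a critical point at $0$ or $\infty$ would give two critical points, each of multiplicity at least two. Either way the total would exceed $14$.

Hence Lemma 2 applies. We contradict it by finding two zeros of $h$ with no critical point between them.

**Case 1:** $A(\theta)$ is never positive definite. Then every hill has zeros at both ends, and $2k+l\le7$ forces $l=1$. The unique hill $J=(\alpha,\beta)$ and its antipode contain all $14$ critical points. We have $\beta\le\alpha+\pi$ because $h(\theta+\pi)=-h(\theta)$. The inequality is strict, because $\beta$ has index one and $\alpha+\pi$ has index two. So $[\beta,\alpha+\pi]$ contains no critical point, and $h$ vanishes at both of its ends.

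**Case 2:** $A(\theta)\succ0$ for some $\theta$. The arcs $I_0,\dots,I_5$ have indices $0,1,2,3,2,1$, and $I_{j+3}=I_j+\pi$. On $I_0$ the function $h$ tends to $-\infty$ at both ends, so it has a critical point there. Six more critical points lie in hills, inside $I_1\cup I_5$. These seven points and their antipodes are all the critical points.

Consequently every critical value on $I_1$ is positive, and every critical value on $I_2=I_5+\pi$ is negative. On each of $I_1$ and $I_2$, the function $h$ runs from $+\infty$ to $-\infty$. Let $\beta$ be its last zero in $I_1$ and $\alpha$ its first zero in $I_2$. Between them, $h$ is first negative on $I_1$, then has a simple pole, and is then positive on $I_2$. So $[\beta,\alpha]$ contains no critical point of $R$. $\square$

We now remove the regularity assumption and the restriction on $n$. We use two known results.

- If $P$ and $Q$ are linearly independent, then $\mathbf C$ is convex ([11, Theorem 4.16], also quoted in [1]).
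- If $n\ge3$ and $d^TPd=d^TQd=0$ only for $d=0$, then $A(\lambda)\succ0$ for some $\lambda$ (Calabi [12]).

**Proposition 2.** *Let $f,g$ be arbitrary quadratics on $\mathbb R^n$, and let $B_1,\dots,B_N$ be disjoint wells of $\varphi=f^2+g^2$.*

*(a) If all levels exceed $\inf\varphi$, then $N\le2$.*

*(b) If all levels are positive, then $N\le3$.*

*(c) If $n\ge3$ and each well contains at most one zero of $G$, then $N\le3$.*

*(d) If $n=2$, then $N\le5$.*

*The function $f^2+g$ has at most three disjoint wells, and at most two whose levels exceed its infimum.*

*Proof.* We may assume $n\ge2$. Let $x_j$ minimize $\varphi$ on $B_j$. No three of the $x_j$ are collinear, since a line carries at most two disjoint wells.

(a) Suppose $N=3$, and choose $x_0$ with $\varphi(x_0)<\min_j\varphi(x_j)$. Restrict $f$ and $g$ to the affine hull of $x_0,\dots,x_3$, which has dimension two or three. Then perturb them to a regular pair. The three wells persist and their levels stay above the value at $x_0$. This contradicts Proposition 1.

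(b) We may assume that the pair is regular. Then $P$ and $Q$ are independent, since otherwise $D$ would violate (R1). So $\mathbf C$ is convex, and all global minimizers have the same image. If that image is nonzero, Lemma 3 shows that there is only one global minimizer. Hence at most one of the wells has level $\inf\varphi$, and (a) applies to the others.

(c) Suppose $N=4$. We first show that if $G(x_j)=0$, then $G$ maps some neighborhood of $x_j$ into the complement of a nonempty open cone $\Gamma_j\subset\mathbb R^2$. The Jacobian at $x_j$ cannot have rank two, because the zero is isolated and $n\ge3$.

- If the rank is zero, Calabi's theorem gives $\lambda\ne0$ with $\lambda^TG\ge0$ everywhere.
- If the rank is one, we may assume $\nabla f(x_j)\ne0$. A small punctured neighborhood of $x_j$ in the hypersurface $\{f=0\}$ is connected, so $g$ has constant sign there, say positive. A point $x$ near $x_j$ is at distance $O(|f(x)|)$ from the hypersurface. Hence $g(x)\ge-C|f(x)|$ near $x_j$, for some constant $C$.

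Quadratic functions take arbitrary values at four points of which no three are collinear. Choose a quadratic map $H$ with $-H(x_j)\in\Gamma_j$ whenever $G(x_j)=0$. For every $\epsilon>0$, the map $G+\epsilon H$ has no zero in a fixed neighborhood of such an $x_j$. For small $\epsilon$ it has no zero in the rest of $\bigcup B_j$ either, by compactness. This contradicts (b).

(d) Suppose $N=6$. We may assume that the pair is regular. By (R1), $f$ and $g$ have no common factor, so $G$ has at most four zeros. By (a) and (b), there must be exactly four zeros and two local non-global minimizers.

No three of the zeros are collinear. The pencil spanned by $f$ and $g$ therefore contains the three pairs of real lines through them. At each such member $E=0$, so $D\ne0$ and $A$ is indefinite. Thus $h$ has six zeros of index one on the circle, and each is an end of exactly one hill. At most two hills end at a pole, so $l\ge2$. Now $2k+l\ge6$ contradicts (3) and (4).

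Finally, finitely many wells of $f^2+g$ persist, for small $\epsilon>0$, as wells of

$$
f^2+g+\epsilon g^2=f^2+\epsilon\Big(g+\frac1{2\epsilon}\Big)^2-\frac1{4\epsilon}.
$$

On these wells $g+1/(2\epsilon)>0$. The last assertion follows from (b) and (a). $\square$

### 3.2 Minimizers that need not be strict

A local minimizer that is not strict may disappear under perturbation. For example, if $G=(1-x_1^2,\ x_1x_2)^T$, then $\varphi=1+x_1^2(x_1^2+x_2^2-2)$. Every point with $x_1=0$ and $|x_2|>\sqrt2$ is a local non-global minimizer. The next theorem covers such points too.

**Theorem 1.** *Let $\Theta\succ0$, and let $f,g$ be arbitrary. Then $G$ takes at most two values on the set of local non-global minimizers of* (P). *This set is contained in at most two affine subspaces, on each of which $G$ is constant. In particular, $\varphi$ has at most three local minimum values.*

We may take $\varphi=\|G\|^2$. Write $X=(x,1)$ and $\hat k=(k,0)$. Let $\hat G$ be the symmetric $\mathbb R^2$-valued bilinear form on $\mathbb R^{n+1}$ with $\hat G(X,X)=G(x)$. If $x$ is a critical point and $z=G(x)$, then $A(z)x+u(z)=0$. Therefore, for all $Y\in\mathbb R^{n+1}$ and $k\in\ker A(z)$,

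$$
z^T\hat G(X,Y)=\|z\|^2Y_{n+1},\qquad z^T\hat G(\hat k,Y)=0. \tag{5}
$$

*Distinct nonzero images of critical points are linearly independent.* Indeed, if the images are $z$ and $tz$ with $t\neq0$, applying (5) at both points gives $t\|z\|^2=t^2\|z\|^2$.

**Lemma 4.** *Let $\bar x$ be a local non-global minimizer, $z=G(\bar x)$ and $K=\ker A(z)$. Then $G$ is constant on $\bar x+K$. Every point $y$ sufficiently close to $\bar x$ with $\varphi(y)=\varphi(\bar x)$ lies in $\bar x+K$.*

*Proof.* Translate $x$ and rotate $z$ so that $\bar x=0$ and $z=(\rho,0)^T$ with $\rho>0$. Then $f=\rho+x^TPx$, $g=2q^Tx+x^TQx$ and $K=\ker P$. Since $0$ is non-global, there is $d$ with $d^TPd<0$. The second-order condition $\rho\,d^TPd+2(q^Td)^2\ge0$ gives $q^Td\ne0$.

Let $k\in K$. The implicit function theorem gives a continuous function $t(s)$ with $t(0)=0$ and $g(sk+t(s)d)=0$. Along this curve $\varphi=(\rho+t(s)^2d^TPd)^2$, so local minimality forces $t(s)=0$ for small $s$. Hence $g(sk)=0$ and $f(sk)=\rho$ for all $s$.

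For the second assertion, we show that only finitely many images of critical points lie on the circle of radius $\rho$. Let $z_1,\dots,z_r$ be distinct such images, of critical points $x_1,\dots,x_r$, and regard them as complex numbers. By (5), $\hat G(X_i,X_j)$ is the intersection of the tangents to the circle at $z_i$ and $z_j$ when $i\ne j$. So for all $i,j$,

$$
\hat G(X_i,X_j)=\frac{2z_iz_j}{z_i+z_j}.
$$

This matrix is nonsingular by Cauchy's determinant formula. Its rank is at most $n+1$, so $r\le n+1$.

A point $y$ close to $\bar x$ with $\varphi(y)=\varphi(\bar x)$ is a local minimizer, hence critical. By finiteness and continuity, $G(y)=z$. Therefore $A(z)(y-\bar x)=0$. $\square$

*Proof of Theorem 1.* Critical points with the same image $z$ differ by a vector in $\ker A(z)$. By Lemma 4, it therefore suffices to prove the first assertion. Suppose that $x_1,x_2,x_3$ are local non-global minimizers with distinct images $z_1,z_2,z_3$. Put $K_j=\ker A(z_j)$ and $K=K_1+K_2+K_3$.

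If $Pk=Qk=0$, Lemma 4 shows that $p^Tk=q^Tk=0$, so $G$ is invariant under translation by $k$. After factoring out these directions, we have $K_i\cap K_j=\{0\}$ for $i\ne j$.

*Step 1: the points $x_j$ are affinely independent modulo $K$.* For $k\in K_i$ and $k'\in K_j$,

$$
\hat G(\hat k,X_j)=\hat G(\hat k,\hat k')=0.
$$

For $i=j$ this follows from Lemma 4. For $i\ne j$ it follows from (5) and the independence of $z_i$ and $z_j$. Hence the restriction of $G$ to $S=\operatorname{aff}\{x_1,x_2,x_3\}+K$ descends to $S/K$.

The classes of the $x_j$ are three distinct local minimizers on $S/K$. If they were collinear, the quartic $\varphi$ would be constant on their line. The polynomial map $G$ would then be bounded, hence constant, on that line. This is false.

*Step 2: a perturbation.* Write $z_3=\alpha z_1+\beta z_2$. Since $K_1\cap K_3=K_2\cap K_3=\{0\}$, there are quadratic forms $W_1,W_2$ on $K$ such that

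- $W_1=\|k\|^2$ on $K_1$ and $W_1=\alpha\|k\|^2$ on $K_3$;
- $W_2=\|k\|^2$ on $K_2$ and $W_2=\beta\|k\|^2$ on $K_3$.

Define an $\mathbb R^2$-valued form $W$ by $z_1^TW=W_1$ and $z_2^TW=W_2$. Then $z_j^TW$ is positive definite on $K_j$ for $j=1,2,3$.

By Step 1 there is an affine map $\tau:\mathbb R^n\to K$ with $\tau(x_j+k)=k$ for all $j$ and all $k\in K$. The quadratic map $H=W\circ\tau$ vanishes at each $x_j$. By Lemma 4, $G^TH>0$ on $(x_j+K_j)\setminus\{x_j\}$.

*Step 3: three wells.* By Lemma 4, there are disjoint closed balls $B_j$ centered at $x_j$ on which $\varphi\ge\varphi(x_j)$, with equality only on $x_j+K_j$. At each point of $\partial B_j$, either $\varphi>\varphi(x_j)$ or $G^TH>0$. By compactness, for small $\epsilon>0$,

$$
\|G+\epsilon H\|^2\ge\varphi+2\epsilon G^TH>\varphi(x_j)\quad\text{on }\partial B_j.
$$

So $B_1,B_2,B_3$ are wells of $\|G+\epsilon H\|^2$. As $\epsilon\to0$, their levels tend to $\varphi(x_j)$. They therefore eventually exceed the value at a fixed point $x_0$ with $\varphi(x_0)<\min_j\varphi(x_j)$. This contradicts Proposition 2(a). $\square$

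The condition $\Theta\succ0$ cannot be weakened to $\Theta\succeq0$ in Theorem 1.

**Example 1.** Let $f=x_1+x_2^2$ and $g=x_2^2-x_1^2$. Then $f^2+g=x_2^2(2x_1+1+x_2^2)$. Every point $(x_1,0)$ with $x_1>-1/2$ is a local non-global minimizer, and these points have distinct images.

### 3.3 The exact number of strict local minimizers

**Theorem 2.** *For $n=1$, $n=2$ and $n\ge3$ respectively, the maximal number of strict local minimizers is*

- $2,\ 5,\ 3$ *for* $f^2+g^2$;
- $2,\ 3,\ 3$ *for* $f^2+g$;
- $2,\ 1,\ 1$ *for* $f^2$.

*In every case at most two of them are non-global. For $f^2+g^2$ and $f^2+g$, this bound is attained for every $n\ge2$.*

*Proof.* The upper bounds for $f^2+g^2$ and $f^2+g$ follow from Proposition 2, applied to small wells centered at the minimizers. For $n\ge2$, a strict local minimizer of $f^2$ is a strict local extremum of $f$; when $f$ vanishes there, this is because a punctured ball is connected. A quadratic has at most one strict local extremum.

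For the lower bounds with $n=1$, take $f=x^2-1$ and $g=0$. For $f^2$ with $n\geq 2$, take $f=\|x\|^2$. The other lower bounds are given by Examples 2 and 3. $\square$

**Example 2.** The function

$$
(x_1-x_2^2-3)^2+(x_1^2-11x_2^2-3)^2
$$

has exactly four zeros, namely $(5,\pm\sqrt2)$ and $(6,\pm\sqrt3)$. At $(-1,0)$ its gradient vanishes and its Hessian is $\operatorname{diag}(2,104)$. So it has five strict local minimizers.

That a quartic in two variables can have five local minima is not new; we recall examples from a discussion on MathOverflow, and [13] treats the general counting problem. The point here is that a sum of two squares suffices.

**Example 3.** For $n\ge2$, let

$$
f=x_1^2-x_2^2-246,\qquad g=10\Big((x_1-60)^2+(x_2-12)^2+\sum_{i\ge3}x_i^2\Big).
$$

The point $\big(\frac{60}{1+t},\frac{12}{1-t},0,\dots,0\big)$ is critical for $f^2+g$ whenever $f=5t$ there. The Hessian at such a point is the direct sum of $20I_{n-2}$ and

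$$
4\begin{pmatrix}2x_1^2+5(1+t)&-2x_1x_2\\-2x_1x_2&2x_2^2+5(1-t)\end{pmatrix}.
$$

The values $t=2$ and $t=-5$ give critical points with $(x_1,x_2)=(20,-12)$ and $(-15,2)$. The displayed matrices are then

$$
4\begin{pmatrix}815&480\\480&283\end{pmatrix}\succ0,\qquad 4\begin{pmatrix}430&60\\60&38\end{pmatrix}\succ0.
$$

The objective values are $21860$ and $57875$. Both exceed the value $10436$ at $(32,28,0,\dots,0)$. By the intermediate value theorem there is a third solution $t\in(-1,1)$, where the Hessian is clearly positive definite.

These three nondegenerate minimizers persist for $f^2+g+\epsilon g^2$ with small $\epsilon>0$. This function is, up to a constant, a sum of two squares. Hence Theorem 1 is also sharp for every $n\ge2$.

## 4 Counting local minimizers when $F$ is not convex

**Theorem 3.** *If $\Theta$ is indefinite, the maximal number of strict local minimizers of* (P) *is $n+1$ for $n\ne2$, and $4$ for $n=2$. If $\Theta\preceq0$ and $F$ is nonconstant, it is $1$.*

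*Proof.* Suppose $\Theta\preceq0$. On any line, the coefficient of the fourth power in $\varphi$ is nonpositive, so the line contains at most one strict local minimizer. The bound is attained by $G=z^0+\|x\|^2\nabla F(z^0)$, where $\nabla F(z^0)\ne0$.

Now let $\varphi=fg$. The lower bounds are given in Example 4. For the upper bounds, we may assume that $n\ge2$ and, since wells persist, that the pair is regular.

*Step 1: the minimizers.* At a zero $x$ of $G$, the gradients of $f$ and $g$ are independent. Otherwise $L(\theta)X=0$ for some $\theta$. Since also $X^TL'(\theta)X=\nu^TG(x)=0$, this $\theta$ would be a multiple root of $E$. Hence no zero of $G$ is a local minimizer.

At a local minimizer $x$, write $(g(x),f(x))^T=\rho\lambda(\theta)$ with $\rho>0$. Stationarity gives $V(x)\lambda=0$. So $x=x(\theta)$, and (1) gives

$$
h=2\rho\sigma,\qquad h'=\rho\sigma'.
$$

By (R1), $h$ and $\sigma$ do not vanish together. Thus $h\sigma>0$ and $\chi'=2h'/h-\sigma'/\sigma=0$. Using $\sigma''=-4\sigma$ and $\sigma'^2=1-4\sigma^2$, we find

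$$
2\sigma^2\chi''=1+\frac{2\sigma(h+h'')}{\rho}.
$$

The Hessian satisfies $\frac12\nabla^2\varphi=\rho A-4\sigma vv^T\succeq0$. By (1), the determinant of this matrix is $2\sigma^2\rho^nD\chi''$. Consequently, one of the following holds:

- the index is zero and $\theta$ is a local minimum of $\chi$;
- the index is one, $\sigma<0$, and $\theta$ is a local maximum of $\chi$.

Call such critical points of $\chi$ *good*.

*Step 2: cells.* A *cell* is a component of $\{D\ne0,\ h\sigma>0\}$. When $\sigma DE\ne0$, exactly one of $\theta$ and $\theta+\pi$ lies in a cell.

The rational function $E^2/(\lambda_1\lambda_2D^2)$ on the projective line has degree $2n+2$, and so has $4n+2$ critical points. The roots of $DE$ account for $2n+1$ of them. Hence the cells contain at most $2n+1$ critical points of $\chi$.

Define the *excess* of a cell as its number of good critical points minus its number of other critical points. If $e$ is the total excess, then $\varphi$ has at most $(2n+1+e)/2$ local minimizers. It suffices to show that $e\le4$ for $n=2$ and $e\le2$ for $n\ge3$.

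The function $\chi$ tends to $-\infty$ at zeros of $h$, and to $+\infty$ at zeros of $\sigma D$. Its minima and maxima alternate. So each cell has excess at most one, with equality only for the following two types.

- Type I: the index is zero and both ends are zeros of $\sigma D$.
- Type II: the index is one, $h<0$, and both ends are zeros of $h$.

*Step 3: there are at most two cells of type I.* If the arc $I_0$ exists, it has length less than $\pi$. The zeros of $\sigma$ therefore cut it into at most three pieces, and a cell of type I is a whole piece. Adjacent pieces cannot both be cells, because $\sigma$ changes sign between them and $h$ does not. Thus there are at most two such cells. If there are two, all four zeros of $\sigma$ lie in $I_0\cup(I_0+\pi)$.

*Step 4: the case $n=2$.* Modulo $\pi$, the zeros of $h$ bound at most three intervals. At least one of them contains a zero of $\sigma$. So there are at most two cells of type II, and $e\le4$.

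*Step 5: for $n\ge3$ there is at most one cell of type II.* By (2), $\operatorname{ind}L=2$ on such a cell, and $\operatorname{ind}L=1$ just outside both its ends. Take $\theta_0$ just outside one of these cells. On $[\theta_0,\theta_0+\pi]$, $\operatorname{ind}L$ passes from $1$ to $n$ in at most $n+1$ unit steps. So it drops at most once.

Neither $\theta_0$ nor $\theta_0+\pi$ lies in a cell of type II, since $n\ne2$. Hence each such cell, or its antipode, lies in this interval. In the first case it produces a drop from $2$ to $1$ at its right end. In the second case the antipode produces a drop from $n$ to $n-1$ at its left end. Distinct cells produce distinct drops, again because $n\ne2$. This proves the claim.

*Step 6: conclusion for $n\geq 3$.* If $e\ge3$, there are two cells of type I, one cell $J$ of type II, and no cell of negative excess. The cell $J$ lies in an arc of index one, which by Step 3 contains no zero of $\sigma$. At one end of this arc $h$ tends to $-\infty$. Between $J$ and that end there is thus an interval $J'$, bounded by zeros of $h$, on which $h>0$.

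Either $J'$ is a cell, with index one and $\sigma>0$, or $J'+\pi$ is a cell, with index $n-1\ge2$. This cell contains a local maximum of $\chi$ but no good point. Its excess is negative, a contradiction. $\square$

**Example 4.** On the $n$-dimensional affine space $s_1+\dots+s_{n+1}=1$, let

$$
f(s)=\sum_{i,j}\frac{2ij}{i+j}s_is_j,\qquad g(s)=\sum_{i,j}\frac{2}{i+j}s_is_j.
$$

With $y(t)=\sum_js_je^{-jt}$, we have $f=2\int_0^\infty y'^2\,dt$ and $g=2\int_0^\infty y^2\,dt$. By the Cauchy–Schwarz inequality,

$$
1=y(0)^2=-2\int_0^\infty yy'\,dt\le\sqrt{fg}.
$$

Equality holds exactly when $y'$ is a multiple of $y$, that is, when $s$ is a coordinate vector. So $fg$ has $n+1$ strict global minimizers.

In the plane, $(x_1^2+2x_2^2-3)(2x_1^2+x_2^2-3)$ has the four nondegenerate local minimizers $(\pm\frac32,0)$ and $(0,\pm\frac32)$.

The same construction shows that the dimension-free bounds are special to two quadratics.

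**Example 5.** With $f(s)$ and $g(s)$ as above, the function

$$
(f(s)-y_1)^2+(g(s)-y_2)^2+(y_1y_2-1)^2
$$

is a sum of three squares of quadratics in $n+2$ variables. It has exactly $n+1$ zeros, and hence at least $n+1$ strict local minimizers.

## 5 Applications

### 5.1 Problems (QSIC) and (DWP)

Theorem 1 turns local information into a global certificate.

**Corollary 1.** *Suppose that three local minimizers of* (QSIC) *have pairwise distinct residual vectors $G(x)$. Then the best of them is a global minimizer. If all three residual vectors are nonzero, the quadrics $f=0$ and $g=0$ do not intersect.*

*Proof.* By Theorem 1, the three points cannot all be non-global. $\square$

For (DWP), Theorem 2 and Example 3 show exactly what happens when the condition $P\succ0$ of [3] is dropped. The maximal number of strict local non-global minimizers rises from one to two, and no further.

### 5.2 Problem (Po4)

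**Corollary 2.** *Let $\Theta\succeq0$ and $a,b,c\in\mathbb R^m$. The problem*

$$
\inf\{F(f(x),g(x))\mid f(x)a+g(x)b\le c\}
$$

*has at most $3(2m+1)$ strict local minimizers if $n\ne2$, and at most $5(2m+1)$ if $n=2$.*

*Proof.* The polyhedron $\{z\mid z_1a+z_2b\le c\}$ has at most $2m+1$ nonempty faces. Fix a face $\Phi$, and consider finitely many strict local minimizers $x_j$ whose images lie in its relative interior. They are strict local minimizers of $\varphi$ on $G^{-1}(\operatorname{aff}\Phi)$. We show that there are at most three of them, or five if $n=2$.

If $\dim\Phi=2$, apply Theorem 2, or note that $\varphi$ is quadratic when $\Theta=0$. If $\Phi=\{z^0\}$, apply Theorem 2 to $\|G-z^0\|^2$.

If $\dim\Phi=1$, choose coordinates so that $\operatorname{aff}\Phi=\{z_2=0\}$ and, up to a constant, $F(z_1,0)$ is $z_1^2$, $z_1$ or $0$. In the last case the $x_j$ are isolated points of $\{g=0\}$, so we may replace $F(z_1,0)$ by $z_1$. Take disjoint balls, centered at the $x_j$, on which $x_j$ is the unique minimizer of $F(f,0)$ subject to $g=0$. By compactness, they are wells of $F(f,0)+\kappa g^2$ for large $\kappa$.

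This function is $f+\kappa g^2$ or $f^2+\kappa g^2$. In the second case, the ball around $x_j$ contains no zero of $G$ other than possibly $x_j$. Proposition 2 gives the bound in both cases. $\square$

Linear growth in $m$ is unavoidable. With $G=(x,x^2)^T$, $F=z_1^2$ and the constraints $(x-j)(x-j-\frac12)\ge0$ for $j=1,\dots,m$, there are $m+1$ strict local minimizers.

## 6 Conclusion and Discussion

The convexity condition $\Theta\succeq0$, used in [1] to obtain an SDP, also controls the local geometry of the problem in $x$. It leaves room for only two strict local non-global minimizers, whatever $n$, $f$ and $g$ are. With an indefinite $\Theta$, or with a third quadratic, the number of strict local minimizers grows with the dimension.

Two questions remain open. We have not optimized the constants in Corollary 2. For a sum of three squares of quadratics, Example 5 gives a linear lower bound, but we have not determined the true order of growth.

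## References

1. H.-Q. Nguyen, R.-L. Sheu, Y. Xia, *Solving a new type of quadratic optimization problem having a joint numerical range constraint*, arXiv:2012.10327.
2. J. M. Martínez, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim. 4 (1994), 159–176.
3. Y. Xia, R.-L. Sheu, S.-C. Fang, W. Xing, *Double well potential function and its optimization in the n-dimensional real space, Part II*, J. Ind. Manag. Optim. 13 (2017); arXiv:1404.1963.
4. Y. Hsia, R.-L. Sheu, Y.-X. Yuan, *Theory and application of p-regularized subproblems for p > 2*, Optim. Methods Softw. 32 (2017).
5. A. Taati, M. Salahi, *On local non-global minimizers of quadratic optimization problem with a single quadratic constraint*, Numer. Funct. Anal. Optim. 41 (2020).
6. J. Wang, M. Song, Y. Xia, *On local minimizers of generalized trust-region subproblem*, preprint, 2021.
7. *Sharp gradient exponents for equality-constrained generalized trust-region subproblems*, arXiv:2612.36926.
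8. M. Song, Y. Xia, H. Liu, *Local optimality conditions for a class of hidden convex optimization*, arXiv:2109.03110.
9. M. Song, H. Liu, Y. Xia, *On local minimizers of quadratically constrained nonconvex homogeneous quadratic optimization with at most two constraints*, arXiv:2107.05816.
10. A. Eremenko, A. Gabrielov, *Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry*, Ann. of Math. 155 (2002), 105–129.
11. F. Flores-Bazán, F. Opazo, *Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality*, Minimax Theory Appl. 1 (2016), 257–290.
12. E. Calabi, *Linear systems of real quadratic forms*, Proc. Amer. Math. Soc. 15 (1964), 844–846.
13. A. Durfee, N. Kronenfeld, H. Munson, J. Roy, I. Westby, *Counting critical points of real polynomials in two variables*, Amer. Math. Monthly 100 (1993), 255–271.
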